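\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}
\title{\LARGE\bf A sharp speed limit for identifying a reaction coefficient from a steady state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constant reaction coefficient $k>0$ of $u_t=\lambda u_{xx}-ku$ can be identified by regulating the boundary output to a setpoint and applying a static map to the compensator state. We determine how fast such an estimate can converge. We allow any $C^1$, time-invariant, $n$-dimensional compensator and any $C^1$ static readout, operating near an equilibrium with noise-free measurements. The best exponential rate of the estimate is $k+\lambda(c_*+o(1))^2n^2$ as $n\to\infty$, where $c_*\approx4.658$ is defined by two equations in elliptic integrals. Setpoint regulators attain this constant, for all $k$ in a prescribed compact interval and all initial states in a prescribed ball. With a constant input, the rate cannot exceed $k+\lambda\pi^2n^2$.
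\end{abstract}

\section{Introduction}
The reaction rate of a diffusive medium often has to be inferred from one end of the domain, where a flux is applied and the state is measured. Besan\c{c}on, Cristofaro and Ferrante \cite{BCF} showed that a single scalar state suffices for this task. A proportional-integral (PI) loop drives the measured output to a setpoint, and a static function of the integrator converges to the unknown coefficient. No copy of the partial differential equation has to be simulated.

In this paper we ask how much faster this scheme can be made with $n$ states, arbitrary nonlinear dynamics and an arbitrary static readout. Only the estimate is required to be fast. The closed loop may keep slow modes, provided that the readout does not see them. Our contribution has two parts:
\begin{itemize}
\item We prove that no $C^1$ time-invariant estimator with $n$ states has a local rate above $k+\lambda(c_*+o(1))^2n^2$ at an equilibrium, with an explicit $c_*\approx4.658$.
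\item We construct setpoint regulators that reach the same constant, knowing only a compact interval containing $k$ and a bound on the initial state.
\end{itemize}
Both follow from an asymptotically exact count of the slow modes that must survive a feedback of order $n$.

Finite-dimensional observers and regulators for parabolic equations are constructed in \cite{KF,LFW,NP}, which give sufficient conditions on the order. Root abscissas are optimized for polynomial families with one affine constraint in \cite{BGMO}, and roots of maximal multiplicity are studied for delay equations in \cite{BMN}. These works concern the slowest mode, whereas our problem concerns the $(n+1)$-st. The classical parity interlacing argument \cite{YBL} does adapt to it, and gives $2\pi$ in place of $c_*$. We know of no earlier bound on the identification rate in terms of the dimension of the estimator.

Several ideas are borrowed. The readout inverts an immersion, as in \cite{KK}. The count of exceptional zeros is the negative squares argument of \cite{KL}. The limit problem is a dual form of Rakhmanov's problem for discrete orthogonal polynomials \cite{Rak}. We differentiate it with respect to a mass parameter as in \cite{BR}, and we use moving planes \cite{GNN}.

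Section~\ref{sec:pb} defines the estimators and their rate. Section~\ref{sec:main} states the results and proves the speed limit, Section~\ref{sec:est} constructs the matching estimator, and Section~\ref{sec:num} gives numerical values.

\subsection{Notation}
We use the entire functions $C(z)\coloneqq\cos\sqrt z$ and $S(z)\coloneqq\sqrt z\sin\sqrt z$. The zeros of $C$ are $\tau_j\coloneqq(j+\frac12)^2\pi^2$, $j\ge0$, and $S(\tau_j)C'(\tau_j)=-\frac12$. Zeros are counted with multiplicity. The Riesz measure of a subharmonic function $\psi$ is $\Delta\psi/2\pi$. That of $\Lambda(z)\coloneqq|\Im\sqrt z|$ is $dx/(2\pi\sqrt x)$ on $[0,\infty)$. For entire $G$, the notation $G\lesssim|z|^a$ means $G(z)=O(|z|^ae^{\Lambda(z)})$ as $z\to\infty$. ``Symmetric'' refers to complex conjugation.

\subsection{Preliminaries}
Residues of quotients of entire functions are summed over the discs $|z|^{1/2}<(l+\frac14)\pi$, $l\to\infty$. On their boundaries, $|\cos\sqrt z|$ and $|\sin\sqrt z|$ are at least a constant times $e^{\Lambda(z)}$. We also need two facts on subharmonic functions in $\C$.

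\begin{fact}[{\cite[Theorem 4.1.9]{Hor}}]\label{f:comp}
Let $\psi_l$ be subharmonic and locally uniformly bounded above. Either $\psi_l\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $\psi$. Along that subsequence, $\limsup_l\sup_K\psi_l\le\sup_K\psi$ for every compact $K$.
\end{fact}

\begin{fact}[de la Vall\'ee Poussin; see \cite{Fug}]\label{f:vp}
If $\varphi\le\psi$ are subharmonic, then on the set $\{\varphi=\psi>-\infty\}$ the Riesz measure of $\varphi$ is at most that of $\psi$.
\end{fact}

\section{Problem setting}\label{sec:pb}
As in \cite{BCF}, the plant is
\begin{equation}\label{eq:sys}
u_t=\lambda u_{xx}-ku,\quad u_x(0,t)=0,\quad u_x(1,t)=v(t),\quad y(t)=u(1,t),
\end{equation}
on $x\in[0,1]$, with $\lambda>0$ known and $k>0$ unknown. Its equilibria satisfy $v=g(k)y$, where $g(k)\coloneqq\sqrt{k/\lambda}\tanh\sqrt{k/\lambda}$. The estimator of \cite{BCF} is
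\begin{equation}\label{eq:PI}
\dot\chi=-\rho(y-y_r),\qquad v=\chi-\gamma(y-y_r),\qquad \hat k=g^{-1}(\chi/y_r)
\end{equation}
near its equilibrium, with $\gamma,\rho>0$ and $y_r\neq0$. An \emph{$n$-dimensional estimator} is any system
\begin{equation}\label{eq:est}
\dot\xi=f(\xi,y),\qquad v=h(\xi,y),\qquad\hat k=\phi(\xi,y),\qquad\xi\in\R^n,
\end{equation}
with $f,h,\phi$ of class $C^1$ and independent of $k$.

The closed-loop state is $X=(u,\xi)\in H^1(0,1)\oplus\R^n$. Writing the input as a source $\lambda v\delta_1$ in the dual of $H^{3/4}(0,1)$ makes the loop a semilinear parabolic equation. It is therefore locally well posed, and the derivative of its flow with respect to the initial state solves the linearized equation \cite[Sections 3.3--3.4]{Hen}.

\begin{definition}\label{def:rate}
Estimator \eqref{eq:est} \emph{identifies $k$ at rate $r>0$} if:
\begin{itemize}
\item[(i)] for coefficients $k'$ near $k$, the closed loop has an equilibrium $\bar X(k')$, differentiable in $k'$, at which $\hat k=k'$;
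\item[(ii)] for the coefficient $k$, there is $M$ such that the solutions starting near $\bar X(k)$ are complete and satisfy
\[
|\hat k(t)-k|\le Me^{-rt}\|X(0)-\bar X(k)\|\qquad\forall t\ge0.
\]
\end{itemize}
\end{definition}

The simplest way to use $n$ states is to keep $v$ constant and filter $y$. The output then contains the modes $e^{-(k+\lambda\pi^2j^2)t}$, $j\ge0$. Proposition~\ref{p:zeros} below shows that a readout can ignore at most $n$ of them, so $r\le k+\lambda\pi^2n^2$. With feedback the same states can serve twice: they move some modes away and hide those that remain. The problem is to find how many can be moved.

\section{Main results}\label{sec:main}
\subsection{Statement of the speed limit}
For $0<\alpha<1<\beta$, let
\[
R(z)\coloneqq\sqrt{\frac{(z-\alpha)(\beta-z)}{z}},\qquad
P(\alpha,\beta)\coloneqq\mathrm{p.v.}\!\int_\alpha^\beta\frac{R(x)}{x-1}\,dx,
\]
where $R$ is analytic off $[0,\alpha]\cup[\beta,\infty)$ and positive on $(\alpha,\beta)$. Lemma~\ref{l:ell} shows that the equations
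\begin{equation}\label{eq:bal}
P(\alpha,\beta)=0,\qquad R(1)=2a
\end{equation}
are solvable exactly when $a$ lies in a bounded interval $(0,a_0)$, and that the solution is unique. For this solution, set
\begin{equation}\label{eq:N}
N(a)\coloneqq\frac1{2\pi}\int_0^\alpha\frac{|R(x)|}{1-x}\,dx .
\end{equation}
By the same lemma, $N(a)=a$ has exactly one root $a_*$. We define $c_*\coloneqq1/a_*$.

\begin{theorem}\label{t:main}
Let $0<\varepsilon<c_*$.
\begin{itemize}
\item[(i)] If an $n$-dimensional estimator identifies $k$ at rate $r$, then $r\le k+\lambda\pi^2(2n+\frac32)^2$. If $n$ exceeds a number depending only on $\varepsilon$, then
\[
r\le k+\lambda(c_*+\varepsilon)^2n^2 .
\]
\item[(ii)] Fix $\lambda>0$, $y_r\ne0$ and a compact interval $I\subset(0,\infty)$. For all large $n$ and every $B>0$, there is an $n$-dimensional $C^\infty$ estimator that identifies every $k\in I$ at rate
\[
r_k\coloneqq k+\lambda(c_*-\varepsilon)^2n^2 .
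\]
Moreover, from one fixed $\xi(0)$, for all $k\in I$ and $\|u(\cdot,0)\|_{L^2}\le B$, it gives $y(t)\to y_r$ and $|\hat k(t)-k|=O(e^{-r_kt})$.
\end{itemize}
\end{theorem}

Let $\mathcal F_n$ be the set of functions $F=pC-qS$, where $p,q$ are real polynomials, $q\neq0$ and $\deg p\le\deg q\le n$. These are the characteristic functions of linear feedbacks of order at most $n$. Let $\mathcal Z(n,\sigma)$ be the least number of zeros in $\{\Re z<\sigma\}$ of a member of $\mathcal F_n$. Theorem~\ref{t:main} rests on the following count.

\begin{theorem}\label{t:count}
If $\sigma\to\infty$ and $n/\sqrt\sigma\to a\in(0,a_0)$, then $\mathcal Z(n,\sigma)/\sqrt\sigma\to N(a)$.
\end{theorem}

\subsection{From estimators to zeros}
Linearizing \eqref{eq:est} at the equilibrium gives, for the deviations,
\begin{equation}\label{eq:lin}
\dot\xi=A\xi+by,\qquad v=c\xi+dy,\qquad\hat k-k=c_0\xi+d_0y .
\end{equation}
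When $(A,b)$ is controllable we use companion coordinates. Then $(s\,\mathrm{Id}-A)\mathbf m=qb$, where $\mathbf m\coloneqq(1,s,\dots,s^{n-1})^\top$ and $q\coloneqq\det(s\,\mathrm{Id}-A)$. Put $p\coloneqq-c\mathbf m-dq$ and $s=-k-\lambda z$. A plant mode $e^{st}\cos(\sqrt z x)$ has output $e^{st}C$ and input $-e^{st}S$. Hence the closed-loop eigenvalues correspond to the zeros of $F=pC-qS$.

\begin{proposition}\label{p:zeros}
If an $n$-dimensional estimator identifies $k$ at rate $r$, then the function $F\in\mathcal F_n$ of the controllable part of \eqref{eq:lin} has at most $n$ zeros with $\Re z<(r-k)/\lambda$.
\end{proposition}
\begin{proof}
Differentiating item (ii) of Definition~\ref{def:rate} with respect to the initial state shows that $c_0\xi+d_0y=O(e^{-rt})$ along every solution of the linearized loop.

Let $\mathcal R$ be the controllable subspace, and suppose that $d_0=0$ and $c_0\mathcal R=0$. Then $c_0\xi(t)=c_0e^{At}\xi(0)$. Differentiating item (i) in $k'$ gives $A\bar\xi'=-b\bar y'\in\mathcal R$ and $c_0\bar\xi'=1$. So $c_0e^{At}\bar\xi'\equiv1$, which does not decay. Therefore, after restricting to the invariant subspace $\xi\in\mathcal R$, the polynomial $\varrho\coloneqq c_0\mathbf m+d_0q$ is nonzero. Its degree is at most $n$.

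The two families
\[
(u,\xi)=e^{st}\big(q\cos(\sqrt zx),\,C\mathbf m\big),\qquad
(u,\xi)=e^{st}\big(p\cos(\sqrt zx),\,S\mathbf m\big)
\]
satisfy the linearized equations up to multiples of $F$. Their readouts are $e^{st}\varrho C$ and $e^{st}(\varrho S+d_0F)$. At a zero of $F$ of order $l$, their $s$-derivatives of order less than $l$ are solutions. If $\Re s>-r$, the readouts of these solutions must vanish identically. Since $C$ and $S$ have no common zero, $\varrho$ vanishes there to order at least $l$.
\end{proof}

\subsection{Interpolating regulators}
We compare every feedback with a regulator that assigns $2n$ zeros. Fix $\kappa>0$ and $n\ge1$. Let $w$ be a real monic polynomial of degree $2n$, with $w\ge0$ on $\R$ and $w(\tau_j)\ne0$ for all $j$. Write
\[
\langle G\rangle\coloneqq\sum_{j\ge0}\frac{w(\tau_j)G(\tau_j)}{\tau_j+\kappa}.
\]

\begin{lemma}\label{l:model}
There is a unique $F_w=pC-qS\in\mathcal F_n$ such that $q$ is monic of degree $n$, $q(-\kappa)=0$, and $E\coloneqq F_w/w$ is entire. It depends smoothly on $\kappa$. The zeros $e_1<e_2<\cdots$ of $E$ are real, positive and simple, and at least $j-2n$ of them lie below $\tau_j$. With $Y_i\coloneqq E/(z-e_i)$,
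\begin{align}
&\langle(z-e_i)Y_iY_l\rangle=0\quad\text{for all }i,l,\label{eq:orth}\\
&\int_\R (wY_iY_l)(\omega^2)\,d\omega=0\quad\text{for }i\ne l.\label{eq:orthc}
\end{align}
\end{lemma}
\begin{proof}
Write $q=(z+\kappa)q_1$. Divisibility by $w$ imposes $2n$ real linear conditions on the $2n+1$ coefficients of $p$ and $q_1$. Take any nonzero solution. Then $q_1\ne0$, since $w$ cannot divide $p$, and $E\lesssim|z|^{-n+1/2}$. Summing the residues of $q_1Y/C$ gives
\begin{equation}\label{eq:res}
\langle EY\rangle=-\sum_j(q_1SY)(\tau_j)=0
\end{equation}
for every entire $Y$ with $q_1Y\lesssim|z|^{-3/2}$.

If $\deg q_1\le n-2$, then $E\lesssim|z|^{-n}$, and \eqref{eq:res} gives $\langle E^2\rangle=0$. This contradicts $q_1\neq0$. So every nonzero solution has $\deg q=n$. The linear system with $q$ monic is therefore nonsingular, which proves existence, uniqueness and smoothness.

If $E(e)=0$, take $Y=E/(z-\bar e)$ in \eqref{eq:res}. This gives $\langle(z-\bar e)|Y|^2\rangle=0$, so $e$ is an average of the $\tau_j$. A double zero is excluded by taking $Y=E/(z-e)^2$. The choice $Y=Y_l$ gives \eqref{eq:orth}. Since $F_w(\tau_j)=-q(\tau_j)S(\tau_j)$ and $S(\tau_j)$ alternates in sign, $E$ changes sign in each interval $[\tau_j,\tau_{j+1}]$ that contains no root of $q$. At most $2n$ intervals contain one.

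Finally, $wY_iY_l=F_wY$ with $Y$ entire and $Y\lesssim|z|^{-n-3/2}$ when $i\neq l$. Also $F_w(\omega^2)=P_+(\omega)e^{i\omega}+P_-(\omega)e^{-i\omega}$ with polynomials $P_\pm$ of degree at most $2n+1$. The two terms of the integrand in \eqref{eq:orthc} are thus $O(|\omega|^{-2})$ in the upper and lower half-planes, respectively. Cauchy's theorem gives \eqref{eq:orthc}.
\end{proof}

\begin{lemma}\label{l:pick}
Let $n\geq1$, $\kappa,\sigma>0$. There is $w$ as above, with all its zeros in $\{\Re z\ge\sigma\}$, such that
$\mathcal Z(n,\sigma+1)\ge\#\{i:e_i<\sigma\}-1$.
\end{lemma}
\begin{proof}
Let $F=pC-qS$ attain $\mathcal Z(n,\sigma+1)$, and put $\Phi\coloneqq S/C-p/q$. In $\{\Re z\le\sigma+1\}$ we have $|S/C|\to\infty$ as $z\to\infty$, while $p/q$ is bounded. So the zeros in this half-plane stay in a compact set under small perturbations of $p,q$ that preserve $\deg p\le\deg q$ and $\deg q$. Perturb $p,q$ so that they are coprime and $q(\tau_j)\ne0$ for all $j$. Then add a small real constant to $p/q$, avoiding the countably many critical values of $\Phi$. Now the zeros of $F=-qC\Phi$ are exactly those of $\Phi$ and are simple. By Hurwitz's theorem, at most $\mathcal Z(n,\sigma+1)$ of them satisfy $\Re z<\sigma$.

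Call a zero $\zeta$ \emph{exceptional} if $\Im\zeta>0$, or if $\zeta$ is real and $\Phi'(\zeta)<0$. For finitely many exceptional zeros $\zeta_i$, the Pick matrix of $\Phi$ has entries
\[
\frac{\Phi(\zeta_i)-\Phi(\bar\zeta_l)}{\zeta_i-\bar\zeta_l},
\]
read as a derivative when $\zeta_i=\bar\zeta_l$. It is diagonal and nonpositive. Since $S/C=\sum_j2z/(\tau_j-z)$, the Pick matrix of $S/C$ has entries $\sum_j2\tau_j(\tau_j-\zeta_i)^{-1}(\tau_j-\bar\zeta_l)^{-1}$ and is positive definite. Hence that of $p/q$ is positive definite. Its rank is at most $n$, because $(p(z)q(z')-p(z')q(z))/(z-z')$ has degree less than $n$ in $z$. So there are at most $n$ exceptional zeros.

Let $w$ be the product of $(z-\zeta)(z-\bar\zeta)$ over the exceptional zeros with $\Re\zeta\ge\sigma$, completed to degree $2n$ by factors $(z-\sigma)^2+1$. Suppose that the claimed inequality fails. Then some nonzero real combination $Y$ of the $Y_i$ with $e_i<\sigma$ vanishes at $-\kappa$ and at every zero of $F$ with $\Re z<\sigma$. By \eqref{eq:orth}, the $Y_i$ are orthogonal for $\langle\cdot\rangle$ and $\langle(z-\sigma)Y^2\rangle<0$.

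The function $G\coloneqq(z-\sigma)wY^2/(z+\kappa)$ is entire, and $Gq/(FC)=O(|z|^{-3/2})$ on our circles. Summing its residues gives
\[
2\langle(z-\sigma)Y^2\rangle=\sum_{F(\zeta)=0}\frac{G(\zeta)}{C(\zeta)^2\Phi'(\zeta)} .
\]
Only real zeros $\zeta\ge\sigma$ with $\Phi'(\zeta)>0$ contribute. The sum is therefore nonnegative, a contradiction.
\end{proof}

\subsection{Convergence analysis}
We now rescale $\sigma$ to $1$. A \emph{source} is a finite, positive, symmetric measure on $\{\Re z\ge1\}$.

\begin{definition}\label{def:sol}
A \emph{solution} for the source $\mu$ and the parameter $L>0$ consists of a symmetric subharmonic function $\psi$ and a positive measure $\nu$ on $[0,\infty)$ such that:
\begin{itemize}
\item[(a)] $\psi\le L\Lambda$, and $\psi$ has Riesz measure $\mu+\nu$;
\item[(b)] $\psi=0$ on $\supp\nu$;
\item[(c)] $\nu([0,x])\ge L\sqrt x/\pi-O(1)$.
\end{itemize}
\end{definition}

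By Fact~\ref{f:vp}, every solution satisfies
\begin{equation}\label{eq:cap}
d\nu\le L\,dx/(2\pi\sqrt x).
\end{equation}

\begin{lemma}\label{l:comp}
Let $(\psi,\nu)$ be a solution. Let $\varphi$ be subharmonic with Riesz measure at least $\mu$, with $\varphi\le L\Lambda+O(1)$, and with $\varphi\le0$ on $\supp\nu$. Then $\varphi\le\psi$. In particular, solutions are unique.
\end{lemma}
\begin{proof}
Subtract a potential of $\mu$ from both functions. What remains of $\psi$ is continuous by \eqref{eq:cap}. Thus $D\coloneqq(\varphi-\psi)^+$ is upper semicontinuous, subharmonic off $\supp\nu$ and zero on $\supp\nu$. So $D$ is subharmonic in $\C$.

By Jensen's formula and (c), the mean of $L\Lambda-\psi\geq0$ on $|z|=r$ is $O(\log r)$. Hence $D_r\coloneqq\max_{|z|=r}D=O(\log r)$. By (c) and \eqref{eq:cap}, $\supp\nu$ fills at least half of $[2r,3r]$ for large $r$. This part of $\supp\nu$ has capacity at least $r/8$. Its harmonic measure in $|z|<4r$, seen from $|z|=r$, is therefore at least a fixed $\delta>0$. So $D_r\le(1-\delta)D_{4r}$, and logarithmic growth forces $D=0$.
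\end{proof}

\begin{proposition}\label{p:lim}
Consider a sequence of data for Lemma~\ref{l:model} with $\sigma\to\infty$, $n=O(\sqrt\sigma)$, $\kappa$ in a compact subset of $(0,\infty)$, and the zeros of $w$ in $\{\Re z\ge\sigma\}$. Suppose that $\frac1{2\sqrt\sigma}\sum_{w(\zeta)=0}\delta_{\zeta/\sigma}\to\mu$ vaguely. Then the solution $(\psi,\nu)$ for $\mu$ and $L=1$ exists, and
\[
\#\{i:e_i<\sigma\}/\sqrt\sigma\to\nu([0,1]).
\]
\end{proposition}
\begin{proof}
Let $G\coloneqq wY_1^2/\langle Y_1^2\rangle$. By \eqref{eq:orth}, the weights $G(\tau_j)/(\tau_j+\kappa)$ form a probability distribution on the $\tau_j$ with mean $e_1<\tau_{2n+1}=O(\sigma)$. Hence $\sum_jG(\tau_j)=e_1+\kappa=O(\sigma)$. By Markov's inequality, some $\tau_j\le2e_1$ has $G(\tau_j)\ge\delta/\sqrt\sigma$, with $\delta>0$ fixed.

Factor $G(z)=V(z)\overline{V(\bar z)}$ with $V\lesssim|z|^{-1/2}$ entire. By the Paley--Wiener theorem, $V(z)=\int_0^1v_0(x)\cos(\sqrt zx)dx$, and Parseval's identity gives $\|v_0\|_{L^2}^2=2\sum_jG(\tau_j)$. So $|G|\le O(\sigma)e^{2\Lambda}$. Bernstein's inequality now yields
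\begin{equation}\label{eq:big}
G(\omega^2)\ge\delta/(2\sqrt\sigma)
\end{equation}
on an interval of length at least $\sigma^{-2}$ on which $\omega=O(\sqrt\sigma)$.

By Fact~\ref{f:comp}, a subsequence of $\frac1{2\sqrt\sigma}\log|G(\sigma z)|$ converges to a subharmonic $\psi\le\Lambda$. Its Riesz measure is $\mu+\nu$, where $\nu$ is the vague limit of $\sigma^{-1/2}\sum_i\delta_{e_i/\sigma}$. Item (c) follows from the count in Lemma~\ref{l:model}.

To prove (b), let $x_0\ge0$ and $\psi(x_0)<0$. By Fact~\ref{f:comp}, there is $\eta>0$ such that eventually $|G|\le e^{-\eta\sqrt\sigma}$ on the disc $|z/\sigma-x_0|\le2\eta$. Suppose that two zeros $e_i<e_l$ satisfy $|e/\sigma-x_0|<\eta$. The function
\[
H\coloneqq\frac{wY_iY_l}{\langle Y_1^2\rangle}=\frac{(z-e_1)^2G}{(z-e_i)(z-e_l)}
\]
is entire, so it is $O(e^{-\eta\sqrt\sigma})$ on the disc by the maximum principle. It is nonnegative on $\R\setminus[e_i,e_l]$. Thus the negative part of $\int H(\omega^2)d\omega$ is exponentially small in $\sqrt\sigma$. By \eqref{eq:big}, the positive part is at least a fixed negative power of $\sigma$. This contradicts \eqref{eq:orthc}, so $x_0\notin\supp\nu$.

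By uniqueness the whole sequence converges. By \eqref{eq:cap}, $\nu$ has no atoms, and the count follows.
\end{proof}

Every source is a limit of the kind considered in Proposition~\ref{p:lim}. Also, the solution for $(\mu,L)$ is $L$ times the solution for $(\mu/L,1)$. Hence solutions always exist. A diagonal argument shows that $\nu([0,1])$ is continuous in $L$, and in $\mu$ under vague convergence with bounded mass.

\subsection{The optimal source}
We show that a point mass at $1$ minimizes $\nu([0,1])$. For $0<\alpha<1<\beta$, define
\[
\Omega\coloneqq\int_\alpha^\beta\frac{dx}{xR(x)},\qquad
\bar x\coloneqq\frac1\Omega\int_\alpha^\beta\frac{dx}{R(x)},\qquad
\Gamma(z)\coloneqq\Re\int_0^z\frac{\bar x-\zeta}{2\zeta R(\zeta)}\,d\zeta .
\]
Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $\sqrt{1-\alpha/\beta}$. Then $\Omega=2\mathbf K/\sqrt\beta$ and $\bar x=\beta\mathbf E/\mathbf K$. The function $\Gamma$ is subharmonic, vanishes on $[0,\alpha]\cup[\beta,\infty)$, and equals $\Lambda+O(1)$. By Legendre's relation \cite[19.7.1]{DLMF}, its Riesz measure gives $[0,\alpha]$ the mass
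\begin{equation}\label{eq:mass}
\frac1{2\pi}\int_0^\alpha\frac{(\bar x-x)\,dx}{\sqrt{x(\alpha-x)(\beta-x)}}=\frac1\Omega .
\end{equation}
The formula for the derivative of $\mathbf K$ \cite[19.4.1]{DLMF} gives
\begin{equation}\label{eq:dOm}
\frac{\partial_\alpha\Omega}{\Omega}=-\frac{\bar x-\alpha}{2\alpha(\beta-\alpha)},\qquad
\frac{\partial_\beta\Omega}{\Omega}=-\frac{\beta-\bar x}{2\beta(\beta-\alpha)} .
\end{equation}

\begin{lemma}\label{l:ell}
The following hold.
\begin{itemize}
\item[(i)] There is a smooth, bounded, decreasing function $\beta(\alpha)$ on $(0,1)$ such that $P(\alpha,\beta)$ has the sign of $\beta-\beta(\alpha)$. Along this curve, $R(1)/2$ decreases strictly from a finite limit $a_0$ to $0$. Denote the inverse map by $\alpha(a)$.
\item[(ii)] The function $m(\alpha)\coloneqq1/\Omega(\alpha,\beta(\alpha))$ is nondecreasing and at most $1/\pi$.
\item[(iii)] For $0<a<a_0$, the solution for $\mu=a\delta_1$ and $L=1$ satisfies
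\begin{equation}\label{eq:Nint}
\nu([0,1])=N(a)=\int_{a/a_0}^1m(\alpha(a/L))\,dL .
\end{equation}
The ratio $N(a)/a$ decreases strictly and continuously from $\infty$ to $0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Differentiation and partial fractions give
\begin{equation}\label{eq:dP}
\partial_\alpha\frac P{R(1)}=\frac{(\beta-\bar x)\Omega}{2(1-\alpha)R(1)}>0,\qquad
\partial_\beta\frac P{R(1)}=\frac{(\bar x-\alpha)\Omega}{2(\beta-1)R(1)}>0 .
\end{equation}
For $\beta=2-\alpha$, pairing $x$ with $2-x$ shows that $P<0$. For $\beta=1/\alpha$, we have $R(1/x)=R(x)$, and so $P=\int_1^\beta R(x)\,dx/x>0$. Hence $P$ has a unique zero $\beta(\alpha)\in(2-\alpha,1/\alpha)$, which is smooth and decreasing. It is bounded by \eqref{eq:dP}, because $P(0,\beta)=\mathrm{p.v.}\int_0^\beta\sqrt{\beta-x}\,dx/(x-1)$ is positive for large $\beta$. The claim on $R(1)=\sqrt{(1-\alpha)(\beta-1)}$ follows.

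(ii) By \eqref{eq:dOm} and \eqref{eq:dP}, $m'\ge0$ is equivalent to
\begin{equation}\label{eq:need}
\Big(\frac{\beta-\bar x}{\bar x-\alpha}\Big)^2\,\frac{\beta-1}{1-\alpha}\le\frac\beta\alpha .
\end{equation}
We show that each factor is at most $\sqrt{\beta/\alpha}$. For the second factor, this is equivalent to $\alpha\beta\le1$, which was proved in (i). For the first, it is equivalent to $\mathbf E/\mathbf K\ge\eta-\eta^2+\eta^3$, where $\eta\coloneqq(\alpha/\beta)^{1/4}$.

Run the arithmetic-geometric mean iteration from $1$ and $\eta^2$, and let $d_1,d_2,\dots$ be the successive half-differences. Then $d_2=(1-\eta)^2/4$ and $d_{i+1}\le d_i/2$. Gauss's formula \cite[19.8.6]{DLMF} gives
\[
\frac{\mathbf E}{\mathbf K}=\frac{(1+\eta^2)^2}4-\sum_{i\ge2}2^{i-1}d_i^2
\ge\frac{(1+\eta^2)^2}4-4d_2^2=\eta-\eta^2+\eta^3 .
\]
This proves \eqref{eq:need}. As $\alpha\to1$ we have $\beta(\alpha)\to1$ and $\Omega\to\pi$, so $m\le1/\pi$.

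(iii) For $L>a/a_0$, take $\alpha=\alpha(a/L)$ and $\beta=\beta(\alpha)$, and put
\[
W_L\coloneqq\frac{LR}{2(z-1)},\qquad\psi\coloneqq\Re\int_0^zW_L .
\]
The residue of $W_L$ at $1$ is $a$. Since $P=0$, the function $\psi$ vanishes on $[0,\alpha]\cup[\beta,\infty)$ and is negative on $(\alpha,\beta)$. Its Riesz measure is $a\delta_1$ plus the density $L|R(x)|/(2\pi|x-1|)$ on those two intervals. At infinity, $W_L=-iL/(2\sqrt z)+O(|z|^{-3/2})$, with $\Im\sqrt z>0$. This gives (c), and the maximum principle in $\C\setminus[0,\infty)$ gives $\psi\le L\Lambda$. So $\psi$ is the solution for $(a\delta_1,L)$, and $\nu([0,1])=LN(a/L)$.

The residue at $1$ does not depend on $L$. Hence $2zR\,\partial_LW_L$ is a polynomial with leading term $-z$. The integral of $\partial_LW_L$ over $(\alpha,\beta)$ vanishes, because $P=0$ for all $L$. So the polynomial is $\bar x-z$, and \eqref{eq:mass} gives
\[
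\partial_L\big(LN(a/L)\big)=m(\alpha(a/L)).
\]
By \eqref{eq:N}, $N(a)\to0$ as $a\to a_0$, which proves \eqref{eq:Nint}. The last claim follows from $N(a)/a=\int_{1/a_0}^{1/a}m(\alpha(1/L))\,dL$ and (ii).
\end{proof}

For other sources, the two equations \eqref{eq:bal} become inequalities.

\begin{lemma}\label{l:gap}
Let the source $\mu\neq0$ have mass at most $a$ and consist of finitely many atoms at non-real points of the line $\Re z=1$. Let $(\psi,\nu)$ be the solution for $(\mu,L)$, and assume $\nu([0,1])>0$. Then $\supp\nu\cap[0,1]=[0,\alpha]$ for some $\alpha>0$. If $\alpha<1$ and $\beta$ is the next point of $\supp\nu$, then
\[
R(1)\le2a/L\qquad\text{and}\qquad P(\alpha,\beta)\ge0 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: regularity.} Since $\psi$ has order at most $\frac12$, Hadamard's representation gives
\begin{equation}\label{eq:W}
W\coloneqq2\partial_z\psi=\int\frac{d(\mu+\nu)(\zeta)}{z-\zeta}.
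\end{equation}
For $\Im\omega>0$, let $U(\omega)\coloneqq2\omega W(\omega^2)$. By (c) and \eqref{eq:cap}, $U+iL$ is the sum of a rational function vanishing at infinity and the Cauchy transform of a bounded integrable density. The latter is in the Hardy space $H^2$.

On the real line, $\Re U$ is the derivative of the locally absolutely continuous function $\psi(\omega^2)$. So $\Re U=0$ almost everywhere where $\omega^2\in\supp\nu$, and $\Im U=0$ elsewhere. Thus $U^2$ has real boundary values, attained in $L^1_{\rm loc}$, and it extends meromorphically to $\C$ by reflection. Averaging over unit discs shows that $U^2\to-L^2$ at infinity. Hence $U^2$ is rational, with no real poles.

It follows that $\supp\nu$ is a finite union of intervals, one of which is a half-line. On these intervals $W$ is purely imaginary. Moreover, $W=O(|z-e|^{1/2})$ at each endpoint $e>0$, $W=O(|z|^{-1/2})$ at $0$, and $W\sim-iL/(2\sqrt z)$ at infinity.

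\emph{Step 2: reflection.} For $x_0<1$, let $\varphi(z)\coloneqq\max\{\psi(z),\psi(2x_0-\bar z)\}$ if $\Re z<x_0$, and $\varphi\coloneqq\psi$ elsewhere. This function is subharmonic, with Riesz measure at least $\mu$. It is at most $L\Lambda$, because $\Lambda$ is nonincreasing along horizontal lines. Lemma~\ref{l:comp} gives
\[
\psi(2x_0-x)\le\psi(x)\qquad\text{for }x<x_0<1 .
\]
So $\psi$ is nonincreasing on $[0,1]$. With Step 1, this shows that $\supp\nu\cap[0,1]=[0,\alpha]$ and that $\psi<0$ on $(\alpha,1)$. If $\alpha<1$, the displayed inequality then gives $\psi<0$ on $(\alpha,2-\alpha)$. Therefore
\begin{equation}\label{eq:refl}
\beta-1\ge1-\alpha .
\end{equation}

\emph{Step 3: the first inequality.} Let $(\alpha_i,\beta_i)$ be the gaps of $\supp\nu$ to the right of $\beta$, and set $\Pi(z)\coloneqq\prod_i\sqrt{(z-\alpha_i)/(z-\beta_i)}$, with $\Pi(\infty)=1$. By Step 1, $W\Pi/R$ is real and locally bounded on the real axis. So it is rational, with poles only at the atoms of $\mu$. It behaves like $L/(2z)$ at infinity, whence
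\[
\frac L2=\int\frac{\Pi}{R}\,d\mu .
\]
On the line $\Re z=1$ we have $|\Pi|\le1$. We also have $|R|\ge R(1)$ there, because $|z-\alpha|/|z|$ and $|\beta-z|$ increase with $|\Im z|$. Hence $L/2\le a/R(1)$.

\emph{Step 4: the second inequality.} In the upper half-plane, with $z=x+i\eta$, let
\[
Q(z)\coloneqq\frac1{R(z)}\int_\alpha^\beta\frac{R(x')}{x'-z}\,dx',\qquad J\coloneqq\Re Q .
\]
Then $J(1)=P/R(1)$, and $J=0$ on $(0,\alpha)\cup(\beta,\infty)$. On $(-\infty,0)$ and on $(\alpha,\beta)$, $\Im Q$ is constant, so $\partial_\eta J=0$.

The function $z(z-\alpha)(\beta-z)RQ'$ is real and locally bounded on the real axis. It is $O(|z|)$ at infinity, since $Q=O(|z|^{-3/2})$. So it is affine. On $(-\infty,0)$, $Q$ is positive and tends to zero at both ends. By Rolle's theorem,
\[
Q'(z)=-\frac{c_1(z-z_0)}{z^{1/2}\big((z-\alpha)(\beta-z)\big)^{3/2}}\qquad\text{with }c_1>0,\ z_0<0 .
\]
In particular, $\partial_\eta J=-\Im Q'<0$ on $(\beta,\infty)$.

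Apply Green's formula to $\psi$ and $J$ in the upper half-plane. By Step 1, the arcs around $0,\alpha,\beta$ and $\infty$ contribute nothing in the limit. We obtain
\[
2\pi\int_{\Im z>0}J\,d\mu=\int_\beta^\infty\psi\,\partial_\eta J\,dx\ge0 .
\]
So $J(1+i\eta)\ge0$ for some $\eta>0$.

On the line $z=1+i\eta$, the derivative $\partial_\eta J$ has the sign of $\theta\coloneqq\arg(-Q')\in(-\pi,\pi/2)$. Using \eqref{eq:refl} and $\arctan(\eta/l)=\int_l^\infty\eta\,dr/(r^2+\eta^2)$, we find
\[
\frac\theta\eta=\int_0^\infty\frac{b(r)\,dr}{r^2+\eta^2},\qquad
b\coloneqq\mathbf 1_{(1-z_0,\infty)}-\tfrac12\mathbf 1_{(1,\infty)}-\tfrac32\mathbf 1_{(1-\alpha,\beta-1)} .
\]
The function $b$ is nonpositive below $r_0\coloneqq\max\{1-z_0,\beta-1\}$ and positive above it. Hence $(r_0^2+\eta^2)\theta/\eta$ is strictly increasing. Also $\theta\to\pi/4$ as $\eta\to\infty$. So $J(1+i\eta)$ first decreases, on a possibly empty interval, and then increases strictly to $0$. If $J(1)$ were negative, $J$ would be negative on the whole line. Therefore $J(1)\ge0$.
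\end{proof}

\begin{proposition}\label{p:opt}
If the source $\mu$ has mass at most $a\in(0,a_0)$, then its solution for $L=1$ satisfies $\nu([0,1])\ge N(a)$.
\end{proposition}
\begin{proof}
Let $\mu'$ be the balayage of $\mu$ onto the line $\Re z=1$, with solution $(\psi',\nu')$. Subtract from $\psi'$ the Green potential of $\mu$ in $\{\Re z>1\}$, extended by zero. The result has Riesz measure $\mu+\nu'$, so it is at most $\psi$ by Lemma~\ref{l:comp}. Both functions vanish on $\supp\nu'\cap[0,1)$, and Fact~\ref{f:vp} gives $\nu([0,1])\ge\nu'([0,1])$. By continuity in the source, we may therefore assume that $\mu$ is as in Lemma~\ref{l:gap}.

We now keep $\mu$ fixed and vary $L$. Write $(\psi_L,\nu_L)$ for the solution and $\mathcal N(L)\coloneqq\nu_L([0,1])$. When $\mathcal N(L)>0$, let $\alpha_L,\beta_L$ be the points given by Lemma~\ref{l:gap}. By Lemma~\ref{l:comp} and Fact~\ref{f:vp}, $\psi_L$ and $\nu_L$ increase with $L$. Also $\mathcal N(L)/L\to1/\pi$ as $L\to\infty$, since $\mu/L\to0$.

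Let $L>a/a_0$ and $\mathcal N(L)>0$. If $\alpha_L<1$, Lemmas~\ref{l:gap} and~\ref{l:ell}(i) give $\beta_L\ge\beta(\alpha_L)$, and then $(1-\alpha_L)(\beta(\alpha_L)-1)\le(2a/L)^2$. With \eqref{eq:dOm} and Lemma~\ref{l:ell}(ii), this yields
\begin{equation}\label{eq:key}
\alpha_L\ge\alpha(a/L),\qquad
\frac1{\Omega(\alpha_L,\beta_L)}\ge m(\alpha_L)\ge m(\alpha(a/L)).
\end{equation}
Let $\Gamma_L$ be the function $\Gamma$ for $(\alpha_L,\beta_L)$ if $\alpha_L<1$, and let $\Gamma_L\coloneqq\Lambda$ if $\alpha_L=1$. In both cases its Riesz measure $\varpi_L$ satisfies $\varpi_L([0,\alpha_L])\ge m(\alpha(a/L))$.

We claim that $L_0\coloneqq\inf\{L:\mathcal N(L)>0\}$ is at most $a/a_0$. Otherwise $\mathcal N(L_0)=0$ by continuity, and \eqref{eq:W} shows that $\psi_{L_0}$ is strictly decreasing on $(0,1)$. By Lemma~\ref{l:comp}, $\psi_{L_0}$ is the decreasing limit of $\psi_L$ as $L\downarrow L_0$. So it vanishes on $[0,\alpha(a/L_0)]$ by \eqref{eq:key}, a contradiction.

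For $L'>L>a/a_0$, Lemma~\ref{l:comp} gives $\psi_L+(L'-L)\Gamma_{L'}\le\psi_{L'}$, with equality on $[0,\alpha_L]$. By Fact~\ref{f:vp},
\[
\mathcal N(L')-\mathcal N(L)\ge(L'-L)\,\varpi_{L'}([0,\alpha_L]).
\]
At every continuity point of the monotone function $L\mapsto\alpha_L$, the explicit density in \eqref{eq:mass} shows that $\varpi_{L'}([\alpha_L,\alpha_{L'}])\to0$ as $L'\downarrow L$. Hence $\mathcal N'(L)\ge m(\alpha(a/L))$ almost everywhere. Since $\mathcal N$ is nondecreasing, integration and \eqref{eq:Nint} give $\mathcal N(1)\ge N(a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:count}]
Apply Lemma~\ref{l:pick} with $\kappa=1$ and with $\sigma-1$ in place of $\sigma$. Along any subsequence, the rescaled zeros of $w$ have a vague limit point of mass at most $a$. Propositions~\ref{p:lim} and~\ref{p:opt} give $\liminf\mathcal Z(n,\sigma)/\sqrt\sigma\ge N(a)$.

Conversely, take $w=(z-\sigma)^{2n}$, increasing $\sigma$ slightly if it equals some $\tau_j$. The zeros of $F_w$ with $\Re z<\sigma$ are the $e_i<\sigma$. By Proposition~\ref{p:lim} and Lemma~\ref{l:ell}(iii),
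\begin{equation}\label{eq:att}
\#\{i:e_i<\sigma\}/\sqrt\sigma\to N(a),
\end{equation}
uniformly for $\kappa$ in compact subsets of $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Let $F\in\mathcal F_n$, with $q(\tau_j)\neq0$ for all $j$. Since $F(\tau_j)=-q(\tau_j)S(\tau_j)$ and $q$ changes sign at most $n$ times, $F$ has at least $n+1$ zeros in $[\tau_0,\tau_{2n+1}]$. By Hurwitz's theorem the same holds for every $F\in\mathcal F_n$. Proposition~\ref{p:zeros} then gives $r\le k+\lambda\tau_{2n+1}$, which is the first bound.

For the second, let $a\coloneqq1/(c_*+\varepsilon)<a_*$ and $\sigma\coloneqq n^2/a^2$. By Theorem~\ref{t:count}, $\mathcal Z(n,\sigma)/n\to N(a)/a>1$. Proposition~\ref{p:zeros} gives $r\le k+\lambda\sigma$ for large $n$.
\end{proof}

\section{An estimator that attains the limit}\label{sec:est}
The estimator first runs the PI loop \eqref{eq:PI} to obtain a rough value of $k$. It then freezes this value and uses it to tune an interpolating regulator. The readout is exact on the slow subspace of the resulting loop, so the frozen error causes no bias.

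\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
\emph{Step 1: the regulators.} We may take $\varepsilon$ so small that $a\coloneqq1/(c_*-\varepsilon/2)$ lies in $(a_*,a_0)$. Let $n'\coloneqq n-2$, and choose $\sigma\notin\{\tau_j\}$ within $1$ of $n^2/a^2$. Let $\varkappa(\chi)$ be a smooth function with values in a compact subset of $(0,\infty)$, equal to $g^{-1}(\chi/y_r)$ near $g(I)y_r$.

Apply Lemma~\ref{l:model} with $w=(z-\sigma)^{2n'}$ and $\kappa=\varkappa(\chi)/\lambda$. Since $N(a)<a$, \eqref{eq:att} shows that for large $n$ and all $\chi$, at most $n'$ of the $e_i$ lie below $\sigma$. Substitute $z=-(s+\varkappa(\chi))/\lambda$, and let $(A,b,c,d)$ be the companion realization of $-p/q$. It is smooth in $\chi$. The kernel of $A$ is spanned by $\mathbf m(0)$, and $c\,\mathbf m(0)\ne0$ because $F_w(-\kappa)\ne0$.

Let $\varsigma_0$ be smooth, equal to $0$ on $(-\infty,e^{-1}]$ and to $1$ on $[1,\infty)$. Put $\varsigma\coloneqq\varsigma_0(e^T\vartheta)$, with $T$ chosen in Step 3. With $\tilde y\coloneqq y-y_r$, the compensator is
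\begin{equation}\label{eq:comp}
\begin{aligned}
&\dot\vartheta=-\vartheta,\qquad\dot\chi=-\varsigma\rho\tilde y,\qquad\dot\zeta=(1-\varsigma)(A\zeta+b\tilde y),\\
&v=\chi-\varsigma\gamma\tilde y+(1-\varsigma)(c\zeta+d\tilde y).
\end{aligned}
\end{equation}
It has $n$ states. Let $\bar u_k$ be the plant equilibrium with output $y_r$. We take $\bar X(k)$ to be the point $u=\bar u_k$, $\vartheta=0$, $\chi=g(k)y_r$, $\zeta=0$.

\emph{Step 2: the readout.} Near $\bar X(k)$ we have $\varsigma=0$. Then $\chi$ is constant, and the loop in $(u,\zeta)$ is affine. It has the equilibrium $(\bar u_k,\bar\zeta)$, where $A\bar\zeta=0$ and $c\bar\zeta=g(k)y_r-\chi$. Its linear part generates an analytic semigroup, has compact resolvent, and depends smoothly on $(k,\chi)$.

Fix $k_0\in I$ and $\chi_0\coloneqq g(k_0)y_r$. At these parameter values, the eigenvalues are $-k_0-\lambda\sigma$ and $s_i\coloneqq-k_0-\lambda e_i$, all negative. Choose $\sigma_0\in((c_*-\varepsilon)^2n^2,\sigma)$ different from every $e_i$, and call $s_i$ \emph{slow} if $e_i<\sigma_0$. There are at most $n'$ slow eigenvalues. They are algebraically simple, being simple zeros of the characteristic determinant.

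For $(k,\chi)$ near $(k_0,\chi_0)$, the slow spectral projection $\mathcal P_{k,\chi}$ is smooth. The semigroup is uniformly exponentially stable, and it is uniformly $O(e^{-r_kt})$ on $\ker\mathcal P_{k,\chi}$. Consider the map
\[
(k,\chi,\eta)\longmapsto(\chi,\zeta,y),\qquad\eta\in\operatorname{ran}\mathcal P_{k_0,\chi_0},
\]
where $(\zeta,y)$ is evaluated at the point $(\bar u_k,\bar\zeta)+\mathcal P_{k,\chi}\eta$.

This map is an immersion at $(k_0,\chi_0,0)$. Indeed, the $k$-derivative of $(\zeta,y)$ is a nonzero multiple of $(\mathbf m(s),q(s))$ at $s=0$. For a slow eigenvector, $(\zeta,y)$ solves $(s_i\,\mathrm{Id}-A)\zeta=by$, so it is a multiple of $(\mathbf m(s_i),q(s_i))$. The multiple is nonzero, since otherwise $u(1)=u_x(1)=0$ and the eigenvector would vanish. These at most $n'+1$ vectors correspond to distinct values of $s$, so they are independent by Vandermonde's determinant.

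The immersion has a smooth local left inverse. Let $\phi_{k_0}(\chi,\zeta,y)$ be its $k$-component, extended by a cutoff. For $(k,\chi)$ near $(k_0,\chi_0)$, a trajectory starting near equilibrium stays near it, and $\phi_{k_0}$ equals $k$ exactly on its slow part. The remaining part is $O(e^{-r_kt})$ times the initial error. Since $\phi_{k_0}$ is Lipschitz, the estimate in Definition~\ref{def:rate}(ii) holds.

Cover $I$ by finitely many of these neighborhoods. Combine the readouts by a subordinate partition of unity in $\varkappa(\chi)$. Since $\chi$ is constant and close to $g(k)y_r$, the result is a fixed convex combination of estimates that each obey the required bound. So every $k\in I$ is identified at rate $r_k$, on a ball around $\bar X(k)$ whose radius $\delta$ in the variables $(u,\chi,\zeta)$ is independent of $k$ and $T$.

\emph{Step 3: start-up.} Start from $(\vartheta,\chi,\zeta)=(1,0,0)$. On $[0,T]$, \eqref{eq:comp} is the PI loop \eqref{eq:PI} with $\zeta=0$. Its error decays exponentially in $L^2$ by \cite[Proposition 2]{BCF}. By analyticity it also decays in $H^1$, uniformly for $k\in I$ and $\|u(\cdot,0)\|_{L^2}\le B$.

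On $[T,T+1]$, the equations for $(u,\chi,\zeta)$ do not depend on $T$ after a time shift, and $(\bar u_k,g(k)y_r,0)$ is a stationary solution. By continuous dependence, the error at time $T+1$ is less than $\delta$ if $T$ is large. From then on $\varsigma=0$, and Step 2 gives $y\to y_r$ and $|\hat k-k|=O(e^{-r_kt})$.
\end{proof}

\section{Numerical values}\label{sec:num}
The values in this section are not used in the proofs. Solving \eqref{eq:bal} together with $N(a)=a$ gives
\[
\alpha\approx0.6145,\qquad\beta\approx1.478,\qquad a_*\approx0.2147,\qquad c_*\approx4.658 .
\]
The strict inequality $c_*>\pi$ needs no computation, since \eqref{eq:Nint} and $m\le1/\pi$ give $a_*=N(a_*)<1/\pi$.

For large $n$, the optimal rate is about $21.7\,\lambda n^2$. This is $2.2$ times the limit $\pi^2\lambda n^2$ for a constant input. About $c_*n/\pi\approx1.48\,n$ open-loop modes are slower than the optimal rate. Feedback reduces this number by about $0.48\,n$, and the readout hides the remaining $n$.

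\section{Conclusions and extensions}
For $C^1$ time-invariant estimators operating at an equilibrium, identifying the reaction coefficient at a large rate $r$ takes $(1+o(1))\sqrt{r/\lambda}/c_*$ states. Setpoint regulation followed by a static readout, the principle proposed in \cite{BCF}, is asymptotically optimal in this class.

The results concern the exponent only. We give no bound on the prefactor, the start-up time or the sensitivity to noise, and we do not determine the optimal rate for a fixed small $n$. Estimators that never approach an equilibrium, such as those driven by a periodic reference, are not covered by the speed limit.

\end{document}
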